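# Continuous-time quantized consensus: how many bits do switching networks need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ agents follow the dynamics $\dot x=-L(t)q(x)$ in the Krasovskii sense, with directed weights in $[0,1]$ and a common static non-decreasing quantizer $q$. Fix $0<\delta<T$, and suppose that each arc of some graph with a globally reachable node carries total weight at least $\delta$ in every time window of length $T$. Frasca conjectured that such a condition drives all agents into one closed quantization cell, so that a given accuracy would cost a number of bits independent of $N$. We determine the actual cost. To bring states in $[0,1]$ to a disagreement of at most $\varepsilon\le 1/8$ on all these networks, the best rounding quantizer needs $\frac{T-\delta}{2\ln 2}N^2+\log_2\frac1\varepsilon+O(N\log N)$ bits. The best of all non-decreasing quantizers needs $\log_2(H/\varepsilon)+O(1)$ bits, where $H$ is explicit and $\log_2H=N\log_2N+O(N)$. For uniform quantizers on time-invariant topologies with a globally reachable node and prescribed weight bounds, we also find the worst-case convergence time within an absolute factor.

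## 1 Introduction

Linear consensus tolerates intermittent communication well. With bounded weights, it converges exponentially whenever the interactions, integrated over windows of fixed length, contain a graph with a globally reachable node [9]. Under conditions of this kind it is also robust to bounded disturbances [11], and explicit rates are available [2]. It is natural to ask how finely the states must be encoded for this behavior to survive. For discrete-time averaging with doubly stochastic weights, logarithmically many bits in the number of agents suffice [10].

In continuous time, quantization makes the vector field discontinuous. Ceragioli, De Persis and Frasca [3] showed that Krasovskii solutions are a suitable notion, and proved convergence to one quantization cell on fixed balanced graphs. Wei, Yi, Sandberg and Johansson [13] treated fixed directed graphs and general monotone nonlinearities, naming switching topologies as a further problem. In a different model, where agents use their own unquantized states, disagreement quadratic in $N$ can persist [4].

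The work closest to this note is Frasca's [6]. Its Theorem 1 asserts finite-time convergence to one closed cell whenever the arcs active for an infinite total time form a graph with a globally reachable node, nonzero weights being bounded above and away from zero. Its last section conjectures the same conclusion under an integral connectivity condition. For time-invariant topologies, it bounds the convergence time by $N^{N+O(N/\log N)}$ times the initial range in quantization steps, and gives examples whose convergence time is exponential in $N$.

### Statement of contributions

On switching networks, both the theorem and the conjecture fail (Example 1). We claim no priority for the bare existence of a counterexample. Our subject is the best guarantee that can replace them. Under the conjectured connectivity condition, Theorem 4 gives lower bounds on the number of bits, with matching upper bounds, for two classes of static non-decreasing quantizers.

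1. For quantizers that round the state, including finite uniform, logarithmic and floating-point ones, the number of bits is quadratic in $N$. We find the leading constant.
2. If the output levels may be chosen freely, the number of bits is of order $N\log N$. We find it up to an additive constant independent of $N$ and of the accuracy.

The lower bounds use periodic networks which satisfy all the hypotheses of [6, Theorem 1]. In Section 4 we also close the gap in the convergence time for uniform quantizers and time-invariant topologies. The worst case is factorial in $N$ and logarithmic in the initial range.

Several ingredients are borrowed. Up to the arcs leaving one node, our graphs have the shape shown by Aksoy, Chung and Peng [1] to be extremal for stationary distributions of random walks. Slowing an agent down through a chain of agents sitting on a discontinuity is the idea of [6, Example 2]. Weighted sums of sorted states were used by Hendrickx and Tsitsiklis [8]. Lemma 1 is the standard $L^1$ comparison argument for nonlinear diffusion [12].

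## 2 Mathematical tools: Solutions, ladders and a Lyapunov function

Let $I=\{1,\dots,N\}$ with $N\ge3$. A *network* is a family of measurable weights $a_{ij}:[0,\infty)\to[0,1]$ with $a_{ii}=0$. The upper bound $1$ only fixes the unit of time. The Laplacian acts by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$, and an arc $(i,j)$ means that $i$ listens to $j$. A node is *globally reachable* if every other node has a directed path to it. We write $u_+=\max(u,0)$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

A *quantizer* is a non-decreasing map $q:\mathbb R\to\mathbb R$ taking finitely many values on each bounded interval. Its values are its *levels* and its discontinuity points are its *thresholds*. The open intervals into which the thresholds divide $\mathbb R$ are its *cells*. We call $q$ a *rounding* quantizer if $q(s)=s$ for every level $s$.

Set $\mathcal Kq(u)=[q(u^-),q(u^+)]$. A Krasovskii solution [7] of $\dot x=-L(t)q(x)$ is a locally absolutely continuous function $x$ which has a measurable *output* $z$ satisfying
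$$\dot x=-L(t)z,\qquad z_i\in\mathcal Kq(x_i)\quad\text{for almost every }t\ge0.\tag{1}$$
Solutions exist from every initial state. Relations involving derivatives or outputs are always meant almost everywhere.

We use two elementary facts throughout. First, $u<u'$ implies $\max\mathcal Kq(u)\le\min\mathcal Kq(u')$. Ranking the agents lexicographically by $(x_i,z_i)$ therefore sorts both states and outputs. Second, two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Applied to the first and last agents in the ranking, these facts show that $\min_ix_i$ is non-decreasing and $\max_ix_i$ is non-increasing. We also use the *reflection* $x\mapsto-x$, $q(u)\mapsto-q(-u)$, which preserves (1).

**Lemma 1 (Comparison).** *Let the weights be constant on $[t_0,t_1]$, and let $F\subset I$ be such that every agent of $F$ has a path to $I\setminus F$. Let $z,b$ be bounded measurable vector functions with $z_i\le b_i$ for $i\notin F$. For $i\in F$, let $x_i,\xi_i$ be absolutely continuous, with*
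$$z_i\in\mathcal Kq(x_i),\quad b_i\in\mathcal Kq(\xi_i),\quad \dot x_i+(Lz)_i\le\dot\xi_i+(Lb)_i,\quad x_i(t_0)\le\xi_i(t_0).$$
*Then $x_i\le\xi_i$ and $z_i\le b_i$ on $[t_0,t_1]$ for all $i\in F$.*

*Proof.* The principal submatrix $L_F$ is a nonsingular M-matrix, so $\omega^\top=\mathbf 1^\top L_F^{-1}$ has positive entries. Put $d=x-\xi$ and $\zeta=z-b$. For $i\in F$ we claim that
$$\tfrac{d}{dt}(d_i)_+\le-(L\zeta_+)_i .$$
If $d_i>0$ or $\zeta_i>0$, then both are nonnegative. The left side is then $\dot d_i\le\sum_ja_{ij}(\zeta_j-\zeta_i)$, which is at most the right side. Otherwise the left side vanishes and the right side is nonnegative.

Since $\zeta_+=0$ outside $F$, we obtain $\frac d{dt}\sum_F\omega_i(d_i)_+\le-\sum_F(\zeta_i)_+$. Integration gives both conclusions. ∎

A *ladder* is a network in which $a_{ij}=1$ for $j<i<N$ and the only other nonzero weights are the $a_{k,k+1}(t)$. We call the arc $(k,k+1)$ *rung* $k$, and say that it is *off* when its weight is zero. Agent $N$ of a ladder never moves.

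**Lemma 2 (Cutting a ladder).** *For a solution on a ladder, let $M_p=\max_{i\le p}x_i$ and $Z_p=\max_{i\le p}z_i$. At almost every time when rung $p$ is off and $x_1$ is not a threshold,*
$$\dot M_p\le-k(Z_p-Z_k)\quad(1\le k\le p),\qquad Z_p=q(M_p^-).$$

*Proof.* Let $i$ be the highest-ranked agent among $1,\dots,p$. Then $\dot M_p=\dot x_i$ and $z_i=Z_p$, and every term of $\dot x_i$ is nonpositive. If $Z_p>Z_k$, then $i>k$, so $i$ listens to each of $1,\dots,k$ with weight one. This proves the inequality.

The equality is clear if $M_p$ is not a threshold. At almost every time when it is one, $\dot M_p=0$, and the inequality with $k=1$ gives $Z_p=z_1$. Since $x_1<M_p$, we also have $z_1\le q(M_p^-)\le Z_p$. ∎

We will apply Lemma 1 to ladders through the following profile. Given $\rho_2,\dots,\rho_{N-1}\ge1$, set
$$g_1=1,\qquad g_k=\rho_k\sum_{j<k}jg_j=\rho_k\prod_{j=2}^{k-1}(1+j\rho_j)\quad(k\ge2),\qquad \pi_k=\frac{\sum_{j<k}g_j}{\sum_{j<N}g_j}.\tag{2}$$
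Thus $\pi_1=0$ and $\pi_N=1$. For $1<k<N$, the number $(L\pi)_k$ is a positive multiple of $\sum_{j<k}jg_j-a_{k,k+1}g_k$. Hence
$$(L\pi)_k\ge0\quad\text{whenever }a_{k,k+1}\le1/\rho_k.\tag{3}$$

Our last tool applies to every network. For $\rho\ge1$ define
$$P_j=\prod_{k=1}^j(1+k\rho),\qquad H=H_N(\rho)=\sum_{j=0}^{N-2}P_j .\tag{4}$$
Then $P_{N-2}\le H\le2P_{N-2}$, so $\ln H=N\ln N+O(N)$ for fixed $\rho$. Let $c_k=P_k^{-1}\sum_{j=k}^{N-2}P_j$, so that $c_0=H$ and $c_{N-1}=0$, and let
$$w_k=c_{k-1}-c_k=1+k\rho c_k\qquad(1\le k\le N-1).\tag{5}$$
These numbers sum to $H$. They decrease, because $w_k>c_k\ge w_{k+1}$.

Fix an agent $r$, write $x_{(1)}\le\dots\le x_{(N)}$ for the sorted states, and set
$$V^-=\sum_{k<N}w_k\min(x_{(k)},x_r),\qquad V^+=\sum_{k<N}w_k\max(x_{(N+1-k)},x_r),\qquad V=V^+-V^-.$$
Clearly $0\le V\le H\operatorname{osc}x$.

**Lemma 3 (Dissipation across cuts).** *For $s$ different from all outputs, let $S=S(s,t)$ be the set of agents whose output is separated from $z_r(t)$ by $s$. Put $a(S,t)=\sum_{i\in S,j\notin S}a_{ij}(t)$. Along every solution,*
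$$-\dot V\ge\int_{\min z}^{\max z}\Big[\frac1\rho+w_{|S|}\Big(a(S,t)-\frac1\rho\Big)\Big]ds.\tag{6}$$

*Proof.* Let $p$ be the rank of $r$. Give weight $\lambda_i=w_k$ to the agent $i$ of rank $k<p$, weight $c_{p-1}$ to $r$, and weight zero to the others. With $U=\{i:z_i<s\}$,
$$\dot V^-=\sum_{i,j}\lambda_ia_{ij}(z_j-z_i)=\int_{\min z}^{\max z}\Big[\sum_{i\in U,\,j\notin U}\lambda_ia_{ij}-\sum_{i\notin U,\,j\in U}\lambda_ia_{ij}\Big]ds.$$
For $s>z_r$ the second sum vanishes, so the integrand is nonnegative.

For $s<z_r$, the set $U=S$ consists of the first $k<p$ ranks. Each of its members has weight at least $w_k$, and the remaining weights sum to $c_k$. The integrand is therefore at least $w_ka(S,t)-kc_k$. By (5), this is the integrand of (6). Reflection gives the corresponding bound for $-\dot V^+$, which accounts for $s>z_r$. ∎

## 3 Problem statement and main result

Fix $0<\delta<T$. A network is *$(T,\delta)$-connected* if there is a graph $G$ on $I$ with a globally reachable node such that
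$$\int_t^{t+T}a_{ij}(s)\,ds\ge\delta\qquad\text{for all }t\ge0\text{ and all arcs }(i,j)\text{ of }G.$$
This is the condition proposed in [6, Section 5], where the inequality is strict; lowering $\delta$ makes it strict here too. The following example shows that it does not confine the agents to one cell.

**Example 1 (Three agents).** Let $q$ round to the nearest integer. In a ladder with $N=3$, let rungs $2$ and $1$ be active in turn, with weight one, for one time unit each. The constant state $x=(0,\frac12,2)$ solves (1). Its output is $(0,1,2)$ while rung $2$ is active and $(0,0,2)$ while rung $1$ is active. ∎

This also contradicts [6, Theorem 1]. The proof given there uses times at which an entire path is active, and persistence of the individual arcs does not provide such times.

We measure what a quantizer does guarantee by
$$\operatorname{err}(q)=\sup\ \lim_{t\to\infty}\operatorname{osc}x(t).$$
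The supremum runs over all $(T,\delta)$-connected networks on $N$ agents and all solutions with $x(0)\in[0,1]^N$. Let $K_{\rm any}(N,\varepsilon)$ be the least number of levels of a quantizer with $\operatorname{err}(q)\le\varepsilon$. Let $K_{\rm round}(N,\varepsilon)$ be the same minimum over rounding quantizers. The quantizer may depend on $N,T,\delta$ and $\varepsilon$, and $K$ levels correspond to $\log_2K$ bits.

**Theorem 4 (Optimal number of levels).** *Let $0<\delta<T$, $N\ge3$ and $0<\varepsilon\le1/8$.*

*(i) With an implied constant depending only on $T$ and $\delta$,*
$$\ln K_{\rm round}(N,\varepsilon)=\frac{T-\delta}{2}\,N^2+\ln\frac1\varepsilon+O(N\ln N).$$

*(ii) Let $\rho=T/\delta$. There is $C_\rho>0$, depending only on $\rho$, such that*
$$C_\rho\,\frac{H_N(\rho)}{\varepsilon}\le K_{\rm any}(N,\varepsilon)\le5\,\frac{H_N(\rho)}{\varepsilon}.$$
*For $\rho\ge2$ one can take $C_\rho=1/8$.*

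*Proof.* Put $\sigma=T-\delta$. A state with all entries in one cell is an equilibrium. Hence each cell meets $[0,1]$ in length at most $\operatorname{err}(q)$, and at least $1/\varepsilon$ levels are always needed. We prove the four bounds in turn.

**Step 1: lower bound in (i).** Let $\tau_0=3T+6$. By the preceding remark, we may assume $N$ so large that $(N-1)\sigma>\tau_0$ and
$$B:=\exp\Big(\frac{((N-1)\sigma-\tau_0)^2}{2\sigma}\Big)-1\ge1.\tag{7}$$

We send a sequence of cuts down a ladder. Cut $n\ge1$ is *present* while $0<nT-t\le(N-1)\sigma$, and its position is then
$$k_n(t)=\lceil(nT-t)/\sigma\rceil .$$
A rung is off when a cut is at its position, and has weight one otherwise. Each rung is off for a time $\sigma$ in every period $T$, so the network is $(T,\delta)$-connected.

*Claim A. Let $\theta$ be a threshold, $\gamma>0$ and $\theta<v\le\theta+B\gamma$. Suppose that $q(\theta^+)-q(\theta^-)\ge\gamma$ and that $|q(y)-y|\le\gamma$ on $(\theta,v)$. Let $x_N(0)=v$, and let all other agents start in the cell immediately to the left of $\theta$. Then $x_1$ is constant along every solution.*

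It suffices to prove that $\dot x_1=0$ until $x_1$ first leaves its cell. During that time Lemma 2 applies to every present cut. Define
$$\nu_n=\frac{(M_{k_n}-\theta)_+}{\gamma},\qquad f(\nu)=\frac{q((\theta+\gamma\nu)^-)-q(\theta^-)}{\gamma}\quad\Big(0\le\nu\le\frac{v-\theta}\gamma\Big).$$
We have $f(0)=0$. For $\nu>\nu'\ge0$, the hypotheses on $q$ give
$$f(\nu)\ge\max(1,\nu-1)\ge\frac{\nu+1}3,\qquad f(\nu)-f(\nu')\ge\nu-\nu'-2.\tag{8}$$
When $k_n$ decreases, $\nu_n$ can only jump down. Between jumps, Lemma 2 gives $\dot\nu_n\le0$. If $\nu_n>0$ and cut $n-1$ is also present, it gives
$$\dot\nu_n\le-k_{n-1}\big(f(\nu_n)-f(\nu_{n-1})\big).\tag{9}$$

Let $\Lambda(u)=2u/T+u^2/(2\sigma)$ and $\phi(\tau)=e^{\Lambda((\tau-\tau_0)_+)}-1$. We show by induction on $n$ that
$$\nu_n(t)\le\phi(nT-t)\quad\text{while cut }n\text{ is present}.\tag{10}$$
A cut present at time zero starts with $\nu_n=0$. A later cut starts with $\nu_n\le B\le\phi((N-1)\sigma)$. It remains to check that $\dot\nu_n\le-\phi'(nT-t)$ whenever $\nu_n>\phi(nT-t)$.

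Put $u=nT-t-\tau_0$. For $u<0$, which covers the case $n=1$, this follows from $\dot\nu_n\le0$. For $u>0$, cut $n-1$ is present, and
$$k_{n-1}\ge\frac{u+2T+6}{\sigma},\qquad \phi'(nT-t)\le\frac{u+2}{\sigma}\,e^{\Lambda(u)} .$$
There are two cases.

- If $u\le T$, the induction hypothesis gives $\nu_{n-1}=0$. By (8), the difference in (9) is at least $e^{\Lambda(u)}/3$. This suffices because $u+2T+6\ge3(u+2)$.
- If $u>T$, then $\Lambda(u)-\Lambda(u-T)\ge2+u/2$. By (8) and the induction hypothesis, the difference in (9) is at least
$$e^{\Lambda(u)}-3e^{\Lambda(u-T)}\ge e^{\Lambda(u)}\big(1-\tfrac12e^{-u/2}\big)\ge e^{\Lambda(u)}\,\frac{u+1}{u+2}.$$
This suffices because $(u+6)(u+1)\ge(u+2)^2$.

This proves (10). At any time $t$, some $n$ satisfies $\sigma<nT-t\le\sigma+T<\tau_0$. That cut is present, with $k_n\ge2$ and $\nu_n=0$. Lemma 2 gives $z_2\le Z_{k_n}=q(\theta^-)=z_1$. Also $z_2\ge q(\theta^-)$, because the minimum state does not decrease. Hence $\dot x_1=0$, and Claim A is proved.

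Now let $q$ be a rounding quantizer with $K$ levels and $\operatorname{err}(q)\le\varepsilon$. List its levels in $(0,1)$. Split $[0,1]$ at the first of them, at every $\lfloor B\rfloor$-th one after it, and at the last. This produces at most $K/\lfloor B\rfloor+3$ pieces. We show that each has length at most $2\varepsilon$.

A piece with no level in its interior meets at most two cells there, because $q$ can only take the nearest level on either side. Its length is thus at most $2\varepsilon$.

Any other piece $[v',v]$ has levels as endpoints and contains at most $\lfloor B\rfloor$ gaps between consecutive levels. Let $[s,s+\gamma]$ be a largest gap. It contains the threshold $\theta=\sup\{y:q(y)\le s\}$, whose jump is at least $\gamma$. Moreover $v-v'\le B\gamma$, and $|q(y)-y|\le\gamma$ on the piece. Claim A gives $v-\theta\le\varepsilon$, and its reflection gives $\theta-v'\le\varepsilon$.

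Consequently
$$K\ge\lfloor B\rfloor\Big(\frac1{2\varepsilon}-3\Big)\ge\frac{\lfloor B\rfloor}{8\varepsilon}.$$
Since $\ln B=\sigma N^2/2-O(N)$, the lower bound follows.

**Step 2: upper bound in (i).** We treat quantization as a disturbance, as in [11], and keep track of the leading exponent. Let $\Phi$ be the stochastic transition matrix of $\dot y=-L(t)y$. Number the agents so that agent $1$ is globally reachable in $G$ and every other agent has a $G$-arc to an earlier one. Put $\beta=\min(\delta,1/N)$ and $\ell=\sigma+\beta\le T$. Over any interval of length $\ell$, each arc of $G$ carries weight at least $\delta-(T-\ell)=\beta$.

Let $y\ge0$ solve the linear system. Suppose that $y_1,\dots,y_j\ge\mu>0$ at some time, which we call zero, and put $k=N-j$. The smallest of these $j$ states can be pulled down only by the other $k$ agents, so it stays above $\mu e^{-kt}$.

Let $\alpha(t)$ be the weight of a $G$-arc from $j+1$ to an earlier agent. While $y_{j+1}<\mu e^{-kt}$,
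$$\dot y_{j+1}\ge\alpha(t)\big(\mu e^{-kt}-y_{j+1}\big)-ky_{j+1}.$$
Thus $Y=y_{j+1}e^{kt}/\mu$ satisfies $\dot Y\ge\alpha(1-Y)$ while $Y<1$, and $Y(\ell)\ge1-e^{-\beta}\ge\beta/2$. At time $\ell$, all of $y_1,\dots,y_{j+1}$ are therefore at least $\mu e^{-k\ell}\beta/2$.

Start from the first unit vector and apply this for $j=1,\dots,N-1$. Since the minimum state does not decrease afterwards,
$$\Phi_{i1}(t+NT,t)\ge\eta:=(\beta/2)^{N-1}e^{-\ell N(N-1)/2}\qquad\text{for all }i,t.$$

If a solution of (1) has $|z_i-x_i|\le\Delta/2$, it solves the linear system with an input bounded by $N\Delta$ in each coordinate. Hence
$$\operatorname{osc}x(t+NT)\le(1-\eta)\operatorname{osc}x(t)+2N^2T\Delta,$$
and so
$$\lim_{t\to\infty}\operatorname{osc}x(t)\le\frac{2N^2T}{\eta}\,\Delta=\Delta\exp\Big(\frac\sigma2N^2+O(N\ln N)\Big).\tag{11}$$
Rounding to the nearest of $K$ equally spaced levels from $0$ to $1$ gives $\Delta=1/(K-1)$. The choice $K=1+\lceil2N^2T/(\eta\varepsilon)\rceil$ completes (i).

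**Step 3: lower bound in (ii).** Let $m=\lceil\rho/(\rho-1)\rceil\ge2$. For $N\le m$ the bound $1/\varepsilon$ suffices, so assume $N>m$. Put $\rho_k=\rho(m-1)/m\ge1$ for $k\le m$, and $\rho_k=\rho$ for $k>m$.

Divide each period $T$ into $m$ equal slots. Consider the ladder whose rung $k$ has weight $1/\rho_k$, except that each rung $k\le m$ is off during slot $k$. Every rung carries weight $\delta$ per period. With $g$ and $\pi$ as in (2), set $D=1/\pi_m$.

By (2), the ratio $g_k/P_{k-1}$ is positive and does not depend on $k$ for $k>m$. Hence $D$ is at least $H$ times a positive constant depending only on $\rho$. For $\rho\ge2$ we have $m=2$, and the possible ratios are $1$, $\rho/(2+2\rho)$ and $\rho/(1+2\rho)$. In that case $D\ge H/3$.

*Claim B. Let $\theta$ be a threshold with jump $\gamma$, and let $v>\theta$ be a non-threshold point with $q(v)-q(\theta^-)\le D\gamma$. Let $x_N(0)=v$, and let all other agents start in the cell immediately to the left of $\theta$. Then $x_1$ is constant along every solution.*

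Again we argue until $x_1$ first leaves its cell. Define
$$b_k=q(\theta^-)+\big(q(v)-q(\theta^-)\big)\pi_k .$$
Then $b_1=z_1$ and $b_N=z_N$. For $2\le k\le m$ we have $b_k\in\mathcal Kq(\theta)$, and we set $\xi_k=\theta$. For $m<k<N$, choose $\xi_k\in[\theta,v]$ with $b_k\in\mathcal Kq(\xi_k)$.

By (3), Lemma 1 applies on each successive slot, with $F=\{2,\dots,N-1\}$. Thus $x_k\le\theta$ for all $k\le m$.

At every time some rung $p\le m$ is off. If $p=1$, agent $1$ listens to nobody. If $p\ge2$, Lemma 2 gives $z_2\le q(M_p^-)=z_1$, while $z_2\ge z_1$ as in Step 1. In both cases $\dot x_1=0$, which proves Claim B.

Let $q$ have $K$ levels and $\operatorname{err}(q)\le\varepsilon$. Its thresholds divide $(0,1)$ into at most $K$ intervals. Group these into at most $K/D+1$ blocks, each made of at most $\lfloor D\rfloor+1$ consecutive intervals.

In a block with more than one interval, take an interior threshold $\theta$ with the largest jump $\gamma$. The interior jumps sum to at most $D\gamma$. By Claim B and its reflection, the block extends at most $\varepsilon$ on either side of $\theta$. Every block therefore has length at most $2\varepsilon$, and
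$$K\ge D\Big(\frac1{2\varepsilon}-1\Big)\ge\frac{3D}{8\varepsilon}.$$
This is the required lower bound.

**Step 4: upper bound in (ii).** Take thresholds $1/K,\dots,(K-1)/K$ and levels $0,\gamma,\dots,(K-1)\gamma$, with $\gamma=1/(NTK^2)$. In a window of length $T$, every agent then moves by less than $1/K$.

Consider a solution starting in $[0,1]^N$, and define $V$ using a globally reachable node $r$ of $G$. Call a threshold *straddled* if it lies strictly between $\min x$ and $\max x$. The set of straddled thresholds can only shrink, so it is eventually constant, say of size $n$.

Fix a later window of length $T$. Call a threshold *touched* if some agent visits it during the window. Integrate (6) over the window, and split the range of $s$ into the intervals $\mathcal Kq(\theta)$, each of length $\gamma$.

An untouched threshold that is not straddled contributes nothing. For an untouched straddled threshold, $S$ is a fixed nonempty set not containing $r$. Some arc of $G$ leaves it, so $\int a(S,t)\,dt\ge\delta=T/\rho$. Such a threshold contributes at least $\gamma\delta$.

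Let $\theta_1<\dots<\theta_p$ be the touched thresholds, and choose a visiting agent for each. None of these agents can reach a second threshold during the window. Thus at least $j-1$ agents stay strictly below $\theta_j$, and at least $p-j$ stay strictly above it. Whenever $s$ is interior to both $\mathcal Kq(\theta_j)$ and $[\min z,\max z]$, we get
$$|S|\ge l_j:=\max\{1,\min(j-1,p-j)\}.$$
So $\theta_j$ contributes at least $\gamma\delta(1-w_{l_j})$ if it is straddled, and at least $-\gamma\delta w_{l_j}$ otherwise.

Each value of $\min(j-1,p-j)$ occurs at most twice, so $\sum_jw_{l_j}\le2(w_1+H)\le4H$. In every late window, $V$ therefore decreases by at least $\gamma\delta(n-4H)$. Since $V\ge0$, we must have $n\le4H$.

It follows that $\operatorname{err}(q)\le(4H+1)/K$. The choice $K=\lceil(4H+1)/\varepsilon\rceil\le5H/\varepsilon$ completes the proof. ∎

The two parts differ because a freely chosen quantizer can lower the gain of the system. The quantizer of Step 4 does so, and the agents barely move while an arc is absent. A rounding quantizer has no such freedom. In Step 1, the distance of agent $k$ from the bottom of the ladder shrinks by roughly $e^{-k\sigma}$ while its rung is off, and these factors multiply.

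## 4 Uniform quantizers

We now specialize to $q(u)=\Delta\lfloor u/\Delta+\frac12\rfloor$, for which [6, Corollary 2] asserts a final disagreement of at most $\Delta$. We first give the correct worst case, and then turn to time-invariant topologies.

### 4.1 Final disagreement

**Corollary 5 (Worst-case accuracy).** *Fix $0<\delta<T$. For the uniform quantizer, the supremum of $\lim_{t\to\infty}\operatorname{osc}x(t)$, over all $(T,\delta)$-connected networks on $N$ agents and all solutions with arbitrary initial states, is*
$$\Delta\exp\Big(\frac{T-\delta}2N^2+O(N\ln N)\Big).$$

*Proof.* The upper bound is (11). For large $N$, the lower bound is Claim A with $\gamma=\Delta$. For the remaining $N$, equilibria inside one cell suffice. ∎

The effect is already visible in small networks.

**Example 2 (Sixty-four bits and twenty-three agents).** Take $T=2$ and $\delta=1$. The network of Step 1 then alternates between its odd and its even rungs, once per time unit. For $N=23$, formula (7) gives $B=e^{50}-1>2^{64}$. Let $\Delta=2^{-64}$ and $x(0)=(0,\dots,0,1)$. By Claim A, every solution has $x_1(t)=0$ and $x_{23}(t)=1$ for all $t$. ∎

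### 4.2 Convergence time

Let $T_{\rm con}$ be the first time at which all states lie in the closure of one cell; they stay there afterwards. Write $R=\operatorname{osc}q(x(0))/\Delta$ and $h_R=\sum_{j=1}^R1/j$. For a time-invariant topology with a globally reachable node and nonzero weights varying in $[1/\rho,1]$, the estimate of [6, Proposition 4] reads
$$T_{\rm con}\le(N\rho)^{N+1}R .$$
The next result improves the dependence on both $N$ and $R$, under a slightly weaker hypothesis.

**Proposition 6 (Estimate of $T_{\rm con}$).** *Let $q$ be uniform and $\rho\ge1$. Suppose that $a_{ij}(t)\ge1/\rho$ at all times on the arcs of a fixed graph with a globally reachable node. Then every solution satisfies*
$$T_{\rm con}\le\rho\,H_N(\rho)\,(1+h_R).$$

*Proof.* Rescale the states so that $\Delta=1$, and define $V$ using a globally reachable node. Every set $S$ in (6) has $a(S,t)\ge1/\rho$, so $\dot V\le-\operatorname{osc}z/\rho$.

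Let $n(t)$ be the number of straddled thresholds. Then $\operatorname{osc}z\ge n$ and $V/H\le\operatorname{osc}x\le n+1$. Before $T_{\rm con}$ we also have $n\ge1$. Until that time, $V/H$ therefore spends at most $\rho H/\max(1,j)$ time units in $(j,j+1]$. Since $V(0)/H\le R+1$, summing over $j=0,\dots,R$ proves the bound. ∎

A single network with constant weights shows that this estimate has the right order for every $R\ge1$.

**Example 3 (Slowest convergence).** Let $\Delta=1$, and take the ladder whose rungs all have weight $1/\rho$. Start from $x_k(0)=-\frac12$ for $k<N$ and $x_N(0)=R$. We show that
$$T_{\rm con}\ge\big(\rho H_N(\rho)-h_{N-2}\big)\,h_R.\tag{12}$$

The solution is unique, by Lemma 1 with $F=\{1,\dots,N-1\}$. It also stays in the cone $x_1\le\dots\le x_N$. To see this, replace $q$ by a moving average $\tilde q$, which is Lipschitz and non-decreasing. On the face $x_k=x_{k+1}$ of the cone, with $k+1<N$,
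$$\dot x_{k+1}-\dot x_k=\big(\tilde q(x_{k+2})-\tilde q(x_{k+1})\big)/\rho\ge0 .$$
On the face $x_{N-1}=x_N$ we have $\dot x_{N-1}\le0=\dot x_N$. The cone is thus invariant for the smoothed system. As the averaging width tends to zero, a subsequence of its solutions converges locally uniformly to a solution of (1), by the standard closure property of differential inclusions [5]. By uniqueness, this is our solution.

Set $W=\sum_{k<N}w_kx_k$. By (5),
$$\dot W=\sum_{k<N}(z_{k+1}-z_k)\Big(\frac{w_k}\rho-kc_k\Big)=\frac{R-z_1}\rho .$$
For $1\le n\le R+1$, let $t_n$ be the first time at which $x_1=R-n+\frac12$. Then $t_{R+1}=0$ and $t_1=T_{\rm con}$. Put $E_n=W(t_n)-H(R-n+\frac12)$. The ordering gives $E_n\ge0$, and $E_{R+1}=0$.

Fix $n\le R$. From time $t_{n+1}$ on, compare the solution from below with the constant states $R-n-\frac12$ and constant outputs $R-n$. Lemma 1, with $F=\{1,\dots,N-1\}$, gives $z_1\ge R-n$. Hence
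$$t_n-t_{n+1}\ge\frac\rho n\,(H+E_n-E_{n+1}).\tag{13}$$

Before $t_n$ we have $z_1\le R-n$. Take (2) with all $\rho_k=\rho$, and set $b_k=R-n+n\pi_k$ and $\xi_k=\lceil b_k\rceil-\frac12$. By (3), Lemma 1 applies with $F=\{2,\dots,N-1\}$ and gives $x_k(t_n)\le b_k+\frac12$. Therefore $E_n\le n\kappa$, where
$$\kappa=\sum_{k<N}w_k\pi_k=\frac{\sum_{j\le N-2}c_jg_j}{\sum_{j<N}g_j}.$$
Here $g_j=\frac\rho{1+\rho}P_{j-1}$ for $j\ge2$, so the denominator is at least $\frac{\rho}{1+\rho}H$. Using $c_j\le H/P_j$, we find
$$\kappa\le\frac1\rho+\sum_{j=2}^{N-2}\frac1{1+j\rho}\le\frac{h_{N-2}}\rho .$$

Summing (13) over $n$ now yields
$$\frac{T_{\rm con}}\rho\ge Hh_R+E_1-\sum_{n=2}^R\frac{E_n}{n(n-1)}\ge(H-\kappa)h_R,$$
which proves (12). ∎

Since $h_{N-2}\le H/3$, Proposition 6 and Example 3 agree within a factor of three for all $N\ge3$, $\rho\ge1$ and $R\ge1$. Their ratio tends to one when both $N$ and $R$ tend to infinity. For fixed unweighted graphs, $H_N(1)=\sum_{j=1}^{N-1}j!$, so in this limit the worst convergence time is $(1+o(1))\,(N-1)!\,\ln R$.

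## 5 Summary and future work

On a time-invariant topology with a globally reachable node, about $\log_2(1/\varepsilon)$ bits give accuracy $\varepsilon$, and the size of the network affects only the convergence time. Allowing the arcs to be absent for any fixed positive fraction of each window changes this. A guarantee over all such networks then requires order $N^2$ bits with rounding, and order $N\log N$ bits with the best static non-decreasing quantizer.

Three questions remain.

1. In Theorem 4(i), the error term is $O(N)$ in the lower bound and $O(N\ln N)$ in the upper bound. The second-order term is not determined.
2. Ladders contain agents with order $N$ neighbors. The optimal number of bits under a bound on the degrees requires a separate analysis.
3. Our lower bounds concern one memoryless quantizer shared by all agents. They do not cover hysteresis, dithering or dynamic coding, and it would be useful to know how much memory or randomness removes the dependence on $N$.
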